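\documentclass[11pt,a4paper]{article}

\title{\bf A Gaussian correlation inequality for random translates of
arbitrary convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\V{\mathcal{V}}
\def\d{\textup{d}}
\def\tr{\operatorname{tr}}
\def\inter{\operatorname{int}}
\def\da{\downarrow}
\def\ua{\uparrow}
\def\ra{\rightarrow}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\def\fin{\hfill$\square$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\maketitle

\begin{abstract}
We prove a correlation inequality for negative moments of the
Gaussian measure of random translates, which needs neither symmetry
nor centering. If $A,B\subset\R^d$ are convex, $q>0$ and $X$ has the
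law $N(0,I/(2q))$, then
$\E\,\gamma_d((A\cap B)+X)^{-q}\leq\E\,[\gamma_d(A+X)\gamma_d(B-X)]^{-q}$.
It follows that, for independent standard Gaussian vectors
$G_0,G_1,\dots$, the mean waiting time until $G_n-G_0\in A$ is
submultiplicative under intersection on the convex sets $A$ having
the origin as an interior point. We determine the cases of equality
when $A\cap B$ has interior points. The inequalities of Royen and of
Nakamura and Tsuji are recovered as $q\ra\infty$.
\end{abstract}

\section{Introduction}

Let $\gamma_d$ denote the standard Gaussian measure on $\R^d$. By the
Gaussian correlation inequality, any two symmetric convex sets
$A,B\subset\R^d$ satisfy
  \begin{equation}\label{gci}
  \gamma_d(A\cap B)\geq\gamma_d(A)\gamma_d(B).
  \end{equation}
This was proved by Royen \cite{Royen}, after Pitt \cite{Pitt} had
settled the planar case and Harg\'e \cite{Harge99} the case in which
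one set is an ellipsoid. The first versions without symmetry required
one of the sets to be very special. Szarek and Werner \cite{SW}
treated a strip, and Cordero-Erausquin \cite{Cordero} a ball. Lim and
Luo \cite{LimLuo} showed that when $B$ is a centered ball, the
condition $0\in A$ is enough. For general $B$ it is not, as one sees
from the half-spaces $\{x_1\leq r\}$ and $\{x_1\geq-r\}$ with $r>0$
small.

Building on a new proof of \eqref{gci} by Milman \cite{Milman},
Nakamura and Tsuji \cite{NT} obtained \eqref{gci} for convex sets with
Gaussian barycenters at the origin. Their result is closely related
to the quantities
  $$L_A(\theta)=\int_A e^{\<\theta,x\>}\,\d\gamma_d(x),\qquad
  M(A)=\inf_{\theta\in\R^d}L_A(\theta).$$
We have $M(A)\leq\gamma_d(A)$, with equality when the barycenter is
zero. The tilted inequality of Courtade \cite[Corollary 2]{Courtade}
gives $M(A\cap B)\geq M(A)M(B)$. Answering a question from
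\cite{MNT}, Al-Ghattas and Gamarnik \cite[Theorem 1.1]{AG} proved the
stronger bound
  \begin{equation}\label{ag}
  M(A)M(B)\leq M(A\cap B)\,M(A-B)
  \end{equation}
for all closed convex sets containing $0$ in their interiors, as well
as the same bound with $A+B$. In these results each set is either
assumed to be centered, or is centered by an exponential tilt chosen
for that set.

In this note we show that no centering is needed if one averages over
a Gaussian translation whose law does not depend on the sets. From
now on convex sets are closed, possibly unbounded, and
$0^{-q}=+\infty$. We call $A$ and $B$ \emph{orthogonal cylinders} if
$A+E^\perp=A$ and $B+E=B$ for some linear subspace $E$. Our main
result is the following.

\begin{theorem}\label{thm-1}
Let $q>0$ and let $X$ have the law $N(0,I/(2q))$. For any convex sets
$A,B\subset\R^d$,
  \begin{equation}\label{main}
  \E\bigg[\frac1{\gamma_d((A\cap B)+X)^q}\bigg]\leq
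  \E\bigg[\frac1{\gamma_d(A+X)^q\,\gamma_d(B-X)^q}\bigg].
  \end{equation}
When $A\cap B$ has interior points, equality holds if and only if $A$
and $B$ are orthogonal cylinders.
\end{theorem}

If $X$ were replaced by $0$, then \eqref{main} would be \eqref{gci}.
The variance $1/(2q)$ is the smallest one for which the inequality
holds for all convex sets, and it is the only one for which the
functional version holds; see Remark \ref{rem-sharp}.

Under a hypothesis on the origin like that of Lim and Luo, we obtain
an inequality in product form, with no restriction on the shape of
$B$. Let $G$ be a standard Gaussian vector and put
  \begin{equation}\label{def-N}
  N_q(A)=\E\big[\gamma_d\big(A+q^{-1/2}G\big)^{-q}\big]
  =\Big(\frac q{2\pi}\Big)^{d/2}\int_{\R^d}L_A(\theta)^{-q}\,\d\theta.
  \end{equation}
The two expressions agree because
$L_A(\theta)=e^{|\theta|^2/2}\gamma_d(A-\theta)$.

\begin{theorem}\label{thm-2}
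Let $q>0$. A convex set $A$ satisfies $N_q(A)<\infty$ if and only if
$0\in\inter A$. For any two such sets,
  \begin{equation}\label{product}
  N_q(A\cap B)\leq N_q(A)\,N_q(B),
  \end{equation}
with equality if and only if they are orthogonal cylinders. In
particular, if $G_0,G_1,\dots$ are independent standard Gaussian
vectors and $\tau_A=\inf\{n\geq1:G_n-G_0\in A\}$, then
  $$\E\,\tau_{A\cap B}\leq\E\,\tau_A\cdot\E\,\tau_B.$$
\end{theorem}

For comparison, the mean waiting time until $G_n\in A$ is
$1/\gamma_d(A)$. Thus \eqref{gci} is the same statement for the
sequence $G_n$, and subtracting $G_0$ removes the need for symmetry.
Since the hypothesis of Theorem \ref{thm-2} is stable under
intersection, \eqref{product} extends to any finite number of sets.

The proofs of these theorems use none of the correlation inequalities
quoted above. If we do use \eqref{ag}, both theorems gain a factor.

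\begin{corollary}\label{cor-1}
If the convex sets $A$ and $B$ have a common interior point, the
right hand side of \eqref{main} may be multiplied by $M(A-B)^q$. If
$0$ is such a point, the same is true of \eqref{product}, and so
$\E\,\tau_{A\cap B}\leq\gamma_d(A-B)\,\E\,\tau_A\cdot\E\,\tau_B$.
\end{corollary}

As $q\ra\infty$ we have $N_q(A)^{-1/q}\ra M(A)$. Hence Royen's
inequality, its extension to centered sets and the bound \eqref{ag}
are limiting cases of the above results. Integrals such as
\eqref{def-N} have appeared in the study of the volume product
\cite{Nazarov,Berndtsson,BMR}, where the case $q=1$ is identified with
a Bergman kernel. In the last section we deduce from \eqref{main} a
correlation inequality for these kernels.

Theorem \ref{thm-1} is proved in Sections 2 and 3. We compare
solutions of the heat equation by the maximum principle, a method
used by Borell \cite{Borell} for Ehrhard's inequality. The algebraic
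input is a case of Rotfel'd's trace inequality \cite{Rotfeld}. The
same trace inequality underlies Courtade's stochastic proofs
\cite{Courtade} of the tilted inequality and of an inequality for
mean squared distances to centered sets. We first recover the known
bound $M(A\cap B)\geq M(A)M(B)$. We then run the flow a second time
with the negative exponent $-q$, and conclude with the log-convex
counterpart of an inequality of Harg\'e \cite{Harge04}.

\section{Proof of the inequality in Theorem \ref{thm-1}}

We shall establish \eqref{main} for all log-concave functions. Let
$\V$ be the class of lower semicontinuous convex functions
$U:\R^d\ra(-\infty,+\infty]$, including $U\equiv+\infty$. Each of
them has an affine minorant. For a finite function $u$ and $a>0$, we
write $\nabla^2u\leq a^{-1}I$ to mean that $|x|^2/(2a)-u(x)$ is
convex. Put
  $$\V_0=\big\{U\in\V: U\mbox{ is finite and Lipschitz, and }
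  \nabla^2U\leq\eps^{-1}I\mbox{ for some }\eps>0\big\}.$$
Both classes are stable under addition. For $a>0$ define
  $$Q_aU(x)=\inf_{z}\Big[U(z)+\frac{|x-z|^2}{2a}\Big],\qquad
  R_au(z)=\sup_{x}\Big[u(x)-\frac{|x-z|^2}{2a}\Big],$$
and let $Q_0$ and $R_0$ be the identity. These operators are
monotone and commute with the addition of constants. The next lemma
collects standard facts of convex analysis.

\begin{lemma}\label{lem-env}
Let $U\in\V$ and $a>0$.
\begin{itemize}
\item[\rm(i)] $R_aQ_aU=U$. If $u$ is finite and convex with
$\nabla^2u\leq a^{-1}I$, then $R_au\in\V$ and $Q_aR_au=u$.
\item[\rm(ii)] If $U\in\V_0$ and $\nabla^2U\leq\eps^{-1}I$, then
$Q_aU\in\V_0$ and $\nabla^2Q_aU\leq(\eps+a)^{-1}I$.
\item[\rm(iii)] There are $U_n\in\V_0$ with $U_n\ua U$, and for any
such sequence $Q_aU_n\ua Q_aU$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} (i) Let $\omega(x)=|x|^2/(2a)$. In terms of the
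Legendre transform,
  $$Q_aU(x)=\omega(x)-(U+\omega)^*(x/a),\qquad
  R_au(z)=(\omega-u)^*(z/a)-\omega(z).$$
Both identities follow from the biconjugation theorem. Moreover
$R_au(z)=\sup_\xi[u(z+\xi)-\omega(\xi)]$ is a supremum of continuous
convex functions.

(ii) The operator $Q_a$ preserves convexity and Lipschitz constants.
By (i), $Q_aU=Q_aQ_\eps R_\eps U=Q_{\eps+a}R_\eps U$, which is an
infimum of quadratic functions with Hessian $(\eps+a)^{-1}I$.

(iii) Write $U=\sup_j\ell_j$ for a sequence of affine functions, and
let $W_n=\max_{j\leq n}\ell_j$. Mollification gives
$\tilde W_n\in\V_0$ with $W_n\leq\tilde W_n\leq W_n+2^{-n-1}$. Then
$U_n=\tilde W_n-2^{-n}$ increases to $U$. For the last assertion,
suppose that $Q_aU_n(x)\leq\lambda<\infty$ for every $n$. The sets
$\{z:U_n(z)+\omega(x-z)\leq\lambda\}$ are nonempty, compact and
decreasing. A point in their intersection shows that
$Q_aU(x)\leq\lambda$. \fin

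\medskip

Let $P_tf(x)=\E f(x+\sqrt t\,G)$ be the heat semigroup. For a real
number $p\neq0$, set
  $$T^p_tu=-\frac1p\log P_t\big(e^{-pu}\big).$$
If $u$ is convex and $T^p_tu$ is finite, then $T^p_tu$ is convex.
This follows from Pr\'ekopa's theorem \cite{Prekopa} (marginals of
log-concave functions are log-concave) when $p>0$, and from
H\"older's inequality when $p<0$.

\begin{lemma}\label{lem-flow}
Let $u$ be convex and $\kappa$-Lipschitz. Then $v(t,x)=T^p_tu(x)$ is
$\kappa$-Lipschitz in $x$, and for $t>0$ it is a smooth solution of
  \begin{equation}\label{hj}
  \partial_tv=\frac12\Delta v-\frac p2|\nabla v|^2.
  \end{equation}
Moreover
$\|T^p_tu-u\|_\infty\leq|p|^{-1}\log\E\,e^{|p|\kappa\sqrt t|G|}$. If
$\nabla^2u\leq a^{-1}I$ with $a>0$ and $a+pt>0$, then
$\nabla^2T^p_tu\leq(a+pt)^{-1}I$.
\end{lemma}

\noindent{\bf Proof.} Only the last assertion is not immediate from
the definition. Write $u(y)=|y|^2/(2a)-W(y)$ with $W$ convex, and let
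$\alpha=a/(a+pt)$. From
  $$\frac{p|y|^2}{2a}+\frac{|y-x|^2}{2t}
  =\frac{p|x|^2}{2(a+pt)}+\frac{|y-\alpha x|^2}{2\alpha t}$$
we get
  $$\frac{|x|^2}{2(a+pt)}-T^p_tu(x)
  =T^{-p}_{\alpha t}W(\alpha x)+\frac d{2p}\log\alpha.$$
The right hand side is therefore finite, and hence convex in $x$.
\fin

\medskip

For $c>0$ and a positive semidefinite matrix $H$, define
  $$\phi_c(H)=\tr\big[H(I+cH)^{-1}\big].$$

\begin{lemma}[Rotfel'd]\label{lem-trace}
The function $\phi_c$ is nondecreasing for the matrix order, and
$\phi_c(H_1+H_2)\leq\phi_c(H_1)+\phi_c(H_2)$. If equality holds, then
$H_1H_2=0$.
\end{lemma}

\noindent{\bf Proof.} By scaling we may take $c=1$. Monotonicity is
clear from $\phi_1(H)=d-\tr(I+H)^{-1}$. The matrices
$C_i=(I+H_i)^{-1}-(I+H_1+H_2)^{-1}$ are positive semidefinite, so
  $$\phi_1(H_1)+\phi_1(H_2)-\phi_1(H_1+H_2)
  =\tr(H_1C_1)+\tr(H_2C_2)\geq0.$$
Equality forces $H_1C_1=0$. Since
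$H_1C_1=(I+H_1)^{-1}H_1H_2(I+H_1+H_2)^{-1}$, this means that
$H_1H_2=0$. \fin

\medskip

The operator $R_c$ removes the gradient term from \eqref{hj},
provided that $c$ varies in time at the rate $p$.

\begin{lemma}\label{lem-pde}
Let $c(s)=a+ps$ be positive for $s$ in an open interval, and on this
interval let $v(s,x)$ be a smooth solution of \eqref{hj} with
$0\leq\nabla^2v<c(s)^{-1}I$. Suppose that for $(s,z)$ in an open set,
the supremum defining $J(s,z)=R_{c(s)}[v(s,\cdot)](z)$ is attained at
a point $x=x(s,z)$. Then $J$ is smooth on this set and, with
$c=c(s)$ and $D=\nabla^2v(s,x)$,
  \begin{equation}\label{pde}
  \nabla^2J=D(I-cD)^{-1},\qquad
  \partial_sJ=\frac12\phi_c\big(\nabla^2J\big).
  \end{equation}
\end{lemma}

\noindent{\bf Proof.} The function being maximized is strictly
concave, so $x$ is the unique solution of $x-c\nabla v(s,x)=z$. By
the implicit function theorem it is smooth in $(s,z)$, with
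$\partial x/\partial z=(I-cD)^{-1}$. Since $x$ is a critical point,
we have $\nabla J=(x-z)/c=\nabla v(s,x)$, which gives the first
formula, and
  $$\partial_sJ=\partial_sv(s,x)+\frac{p|x-z|^2}{2c^2}
  =\partial_sv(s,x)+\frac p2|\nabla v(s,x)|^2=\frac12\tr D.$$
Finally, $H=D(I-cD)^{-1}$ implies $D=H(I+cH)^{-1}$. \fin

\medskip

We can now prove the basic comparison. It allows either sign of $p$.

\begin{theorem}\label{thm-sub}
Let $a\geq0$, $p\neq0$ and $t>0$ be such that $b=a+pt>0$. Then for
$U,V\in\V_0$,
  $$R_bT^p_tQ_a(U+V)\leq R_bT^p_tQ_aU+R_bT^p_tQ_aV\quad\mbox{on }\R^d.$$
\end{theorem}

\noindent{\bf Proof.} Put $U_0=U+V$, $U_1=U$ and $U_2=V$. Choose
$\eps,\kappa>0$ such that each $U_i$ is $\kappa$-Lipschitz and
$\nabla^2U_i\leq\eps^{-1}I$. The function $c(s)=a+ps$ is positive on
some interval $(0,t')$ with $t'>t$. On this interval let
  $$v_i(s,\cdot)=T^p_sQ_aU_i,\qquad J_i(s,\cdot)=R_{c(s)}[v_i(s,\cdot)].$$
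Lemmas \ref{lem-env}(ii) and \ref{lem-flow} give
$0\leq\nabla^2v_i\leq(\eps+c(s))^{-1}I$. Hence $J_i(s,z)$ is the
supremum of a uniformly concave function, and it is attained. By
Lemma \ref{lem-pde}, $J_i$ is smooth, convex in $z$, and satisfies
\eqref{pde} on $(0,t')\times\R^d$.

Next we consider the initial values. If $u$ is $\kappa$-Lipschitz and
$c\geq0$, then
  $$R_cu(z)=\sup_{|\xi|\leq2\kappa}\big[u(z+c\xi)-c|\xi|^2/2\big],$$
so $\|R_cu-R_au\|_\infty\leq4\kappa^2|c-a|$. As $R_aQ_aU_i=U_i$, we
obtain
  $$\|J_i(s,\cdot)-U_i\|_\infty\leq
  \|T^p_sQ_aU_i-Q_aU_i\|_\infty+4\kappa^2|p|s.$$
In view of Lemma \ref{lem-flow}, the function $w=J_0-J_1-J_2$
therefore extends to a bounded continuous function on
$[0,t]\times\R^d$ which vanishes at $s=0$.

Fix $\delta>0$. The function
$w_\delta(s,z)=w(s,z)-\delta|z|^2/2-d\delta s$ attains its maximum
over $[0,t]\times\R^d$ at some point $(s,z)$. Suppose that $s>0$, and
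let $H_i=\nabla^2J_i(s,z)$ and $c=c(s)$. Then
  $$\partial_sw(s,z)\geq d\delta\quad\mbox{and}\quad
  H_0\leq H_1+H_2+\delta I.$$
By \eqref{pde} and Lemma \ref{lem-trace}, the second inequality gives
  $$2\,\partial_sw(s,z)=\phi_c(H_0)-\phi_c(H_1)-\phi_c(H_2)
  \leq\phi_c(\delta I)\leq d\delta,$$
which contradicts the first. Thus $s=0$ and $w_\delta\leq0$
everywhere. Letting $\delta\da0$, we get $w(t,\cdot)\leq0$. \fin

\medskip

We shall apply this theorem twice. For $U\in\V$ and $t>0$, let
  $$S_tU=R_t\big(-\log P_te^{-U}\big).$$
Unless it is identically $+\infty$, the function
$u=-\log P_te^{-U}$ is finite and convex. It satisfies
$\nabla^2u\leq t^{-1}I$, because $|x|^2/(2t)-u(x)$ is the logarithm
of a Laplace transform. So in either case, by Lemma
\ref{lem-env}(i),
  \begin{equation}\label{invert}
  S_tU\in\V\quad\mbox{and}\quad Q_tS_tU=-\log P_te^{-U}.
  \end{equation}
The first application is a form of the known tilted inequality
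\cite{NT,Courtade}.

\begin{corollary}\label{cor-tilt}
For $U,V\in\V$ and $t>0$, we have $S_t(U+V)\leq S_tU+S_tV$.
\end{corollary}

\noindent{\bf Proof.} Take $U_n,V_n\in\V_0$ increasing to $U,V$.
Theorem \ref{thm-sub} with $a=0$ and $p=1$ gives
$S_t(U_n+V_n)\leq S_tU+S_tV$. By dominated convergence,
$P_te^{-U_n-V_n}\da P_te^{-U-V}$. It remains to note that $R_t$,
being a supremum, commutes with increasing limits. \fin

\medskip

For the second application we need the log-convex counterpart of
Harg\'e's inequality \cite{Harge04}. We include a proof.

\begin{lemma}\label{lem-harge}
Let $F$ and $W$ be positive functions whose logarithms are convex and
Lipschitz. Let $X$ have the law $N(0,tI)$, and put
$m_F=\E[XF(X)]/\E F(X)$. Then
  $$\E[F(X)W(X)]\geq\E F(X)\cdot\E\,W(m_F+X).$$
\end{lemma}

\noindent{\bf Proof.} Let $h(s,\cdot)=P_sF$, $k(s,\cdot)=P_sW$ and
$m(s,x)=x+s\nabla\log h(s,x)$. Both $h$ and $hm=xh+s\nabla h$ solve
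the heat equation. Hence each component of $m$ is annihilated by
$\partial_s-\frac12\Delta-\<\nabla\log h,\nabla\>$. The Jacobian
matrix of $m$ is $C=I+s\nabla^2\log h\geq I$. For
$\Gamma(s,x)=h(s,x)\,k(s,m(s,x))$, the chain rule now gives
  $$\Big(\partial_s-\frac12\Delta\Big)\Gamma
  =\frac h2\,\tr\big[(I-C^2)\,\nabla^2k(s,m)\big]\leq0,$$
since $k(s,\cdot)$ is convex. The function $\Gamma$ is continuous on
$[0,t]\times\R^d$, with $\Gamma(0,\cdot)=FW$, and grows at most
exponentially in $x$, uniformly in $s$. Its derivatives satisfy the
same kind of bound when $s$ stays away from $0$. Therefore
$s\mapsto P_{t-s}[\Gamma(s,\cdot)](0)$ is continuous and
nonincreasing on $[0,t]$. As $m(t,0)=m_F$, its values at $s=0$ and
$s=t$ are the two sides of the stated inequality. \fin

\begin{theorem}\label{thm-moreau}
Let $q>0$ and let $X$ have the law $N(0,I/(2q))$. For any $U,V\in\V$,
  $$\E\exp\big(q\,Q_1(U+V)(X)\big)\leq
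  \E\exp\big(q\,Q_1U(X)+q\,Q_1V(-X)\big).$$
\end{theorem}

\noindent{\bf Proof.} By Lemma \ref{lem-env}(iii) and monotone
convergence, it suffices to treat $U,V\in\V_0$. Put $t=1/(2q)$,
$u_0=Q_1(U+V)$, $u_1=Q_1U$, $u_2=Q_1V$ and
  $$v_i(y)=T^{-q}_tu_i(y)=\frac1q\log\E\,e^{qu_i(y+X)}.$$
The functions $v_i$ are smooth and Lipschitz, and
$\nabla^2v_i\leq2I$ by Lemma \ref{lem-flow}. Theorem \ref{thm-sub},
with $a=1$, $p=-q$ and $b=1/2$, says that
  \begin{equation}\label{half}
  R_{1/2}v_0\leq R_{1/2}v_1+R_{1/2}v_2.
  \end{equation}

The map $y\mapsto-\frac12\nabla v_2\big(-\frac12\nabla v_1(y)\big)$
is continuous and bounded, so it has a fixed point by Brouwer's
theorem. Thus there are $y_1,y_2\in\R^d$ such that
  $$\nabla v_1(y_1)=-2y_2,\qquad\nabla v_2(y_2)=-2y_1.$$
Let $z=y_1+y_2$. For $i=1,2$, the concave function
$x\mapsto v_i(x)-|x-z|^2$ has a critical point at $y_i$. Hence
  $$R_{1/2}v_1(z)=v_1(y_1)-|y_2|^2,\qquad
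  R_{1/2}v_2(z)=v_2(y_2)-|y_1|^2.$$
Since $v_0(0)-|z|^2\leq R_{1/2}v_0(z)$, it follows from \eqref{half}
that
  \begin{equation}\label{upper}
  v_0(0)\leq v_1(y_1)+v_2(y_2)+2\<y_1,y_2\>.
  \end{equation}

We now apply Lemma \ref{lem-harge} to
  $$F(x)=e^{qu_1(x)+2q\<y_1,x\>},\qquad W(x)=e^{qu_2(-x)-2q\<y_1,x\>}.$$
For $\psi\geq0$ and $y\in\R^d$ we have
$\E[\psi(X)e^{2q\<y,X\>}]=e^{q|y|^2}\E\,\psi(X+y)$. Taking
$\psi=e^{qu_1}$, and evaluating this identity and its gradient at
$y=y_1$, we find
  $$\E F(X)=e^{q|y_1|^2+qv_1(y_1)},\qquad
  m_F=y_1+\tfrac12\nabla v_1(y_1)=y_1-y_2.$$
By the symmetry of $X$ and the same identity,
  \begin{align*}
  \E\,W(m_F+X)&=\E\,e^{qu_2(X-m_F)+2q\<y_1,X-m_F\>}\\
  &=e^{q|y_1|^2-2q\<y_1,m_F\>+qv_2(y_1-m_F)}
  =e^{-q|y_1|^2+2q\<y_1,y_2\>+qv_2(y_2)}.
  \end{align*}
Lemma \ref{lem-harge} and \eqref{upper} therefore yield
  $$\E\,e^{qu_1(X)+qu_2(-X)}\geq
  e^{q[v_1(y_1)+v_2(y_2)+2\<y_1,y_2\>]}\geq e^{qv_0(0)}
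  =\E\,e^{qu_0(X)},$$
as required. \fin

\medskip

Putting the two applications together, we arrive at the functional
version of \eqref{main}.

\begin{theorem}\label{thm-funct}
Let $q>0$ and let $X$ have the law $N(0,I/(2q))$. For any log-concave
functions $f,g:\R^d\ra[0,\infty)$,
  \begin{equation}\label{funct}
  \E\big[P_1(fg)(X)^{-q}\big]\leq
  \E\big[P_1f(X)^{-q}\,P_1g(-X)^{-q}\big].
  \end{equation}
\end{theorem}

\noindent{\bf Proof.} After a modification on a null set, $f=e^{-U}$
and $g=e^{-V}$ with $U,V\in\V$. Using Corollary \ref{cor-tilt}, and
then Theorem \ref{thm-moreau} for the functions $S_1U$ and $S_1V$, we
get
  \begin{align}
  \E\exp\big(q\,Q_1S_1(U+V)(X)\big)
  &\leq\E\exp\big(q\,Q_1(S_1U+S_1V)(X)\big)\notag\\
  &\leq\E\exp\big(q\,Q_1S_1U(X)+q\,Q_1S_1V(-X)\big).\label{chain}
  \end{align}
By \eqref{invert}, the outer terms are the two sides of
\eqref{funct}. \fin

\medskip

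\noindent{\bf Proof of \eqref{main}.} Take $f={\bf 1}_A$ and
$g={\bf 1}_B$ in \eqref{funct}. Since $P_1{\bf 1}_A(x)=\gamma_d(A-x)$
and $X$ is symmetric, this is \eqref{main}. \fin

\begin{remark}\label{rem-sharp}
Suppose that $X$ has the law $N(0,tI)$ instead. For
$f=e^{\<\alpha,x\>}$ and $g=e^{\<\beta,x\>}$, the left hand side of
\eqref{funct} divided by the right hand side equals
$\exp\big(q(2qt-1)\<\alpha,\beta\>\big)$. So \eqref{funct} fails for
every $t\neq1/(2q)$.

If $t<1/(2q)$, it fails already for the sets $A=\{x_1\leq r\}$ and
$B=-A$ with $r>0$ small. Indeed, as $r\da0$ the left hand side of
\eqref{main} tends to infinity. The right hand side stays below
$\E\,\Phi(X_1)^{-2q}<\infty$, where $\Phi$ is the standard normal
distribution function.
\end{remark}

\section{The case of equality in Theorem \ref{thm-1}}

We first show how a direction of invariance of a convex set can be
detected at a single point.

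\begin{lemma}\label{lem-cyl}
Let $A$ be convex with interior points, and let
$u=-\log P_1{\bf 1}_A$. If $\nabla^2u(x)e=0$ for some $x\in\R^d$ and
some unit vector $e$, then $A+\R e=A$.
\end{lemma}

\noindent{\bf Proof.} Translating $A$, we may assume that $x=0$. Let
$g(r)$ be the standard Gaussian measure, in $e^\perp$, of the section
$\{y\in e^\perp:y+re\in A\}$. Then $0\leq g\leq1$, and $g$ is
log-concave by Pr\'ekopa's theorem. Since $u(re)=-\log P_1g(r)$, the
hypothesis implies that the probability measure proportional to
$g\,\d\gamma_1$ has variance $1$. Writing the variance by means of
two independent copies and rotating the coordinates, we get
  $$\iint(1-\eta^2)\,g_\sigma(\eta)\,\d\gamma_1(\eta)\,\d\gamma_1(\sigma)=0,
  \qquad g_\sigma(\eta)=g\Big(\frac{\sigma+\eta}{\sqrt2}\Big)
  g\Big(\frac{\sigma-\eta}{\sqrt2}\Big).$$
The function $g_\sigma$ is even and log-concave, so it is
nonincreasing in $|\eta|$. The inner integral is unchanged if we
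replace its integrand by $(1-\eta^2)(g_\sigma(\eta)-g_\sigma(1))$,
which is nonnegative. Hence for almost every $\sigma$, the function
$g_\sigma$ is almost everywhere constant.

Choose such a $\sigma$ with $\sigma/\sqrt2$ in the interior of
$\{g>0\}$. Then the constant is positive, and since $g\leq1$, the
function $g$ is almost everywhere bounded below by it. Consequently
almost all of the sections meet a fixed ball of $e^\perp$. Thus $A$
contains points $y_r+re$ with $y_r$ bounded and $r\ra\pm\infty$. As
$A$ is closed and convex, $A+\R e=A$. \fin

\medskip

\noindent{\bf End of the proof of Theorem \ref{thm-1}.} If $A$ and
$B$ are orthogonal cylinders, then
$\gamma_d((A\cap B)+x)=\gamma_d(A+x)\gamma_d(B+x)$, and the two
factors depend only on the projections of $x$ onto $E$ and $E^\perp$
respectively. The projections of $X$ are independent and symmetric,
so equality holds in \eqref{main}.

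Conversely, assume that equality holds and that
$\Omega=\inter(A\cap B)$ is nonempty. Put $A_0=A\cap B$, $A_1=A$,
$A_2=B$, $U_i=-\log{\bf 1}_{A_i}$ and $J_i(s,\cdot)=S_sU_i$. For some
constant $C$ we have $\gamma_d(A_0+x)\geq e^{-|x|^2/2-C|x|-C}$, so
the left hand side of \eqref{main} is finite. By \eqref{chain}, the
ordered functions $Q_1S_1U_0\leq Q_1(S_1U_1+S_1U_2)$ agree almost
everywhere. Being convex, they are finite and agree everywhere.
Applying $R_1$, we see that $w=J_0-J_1-J_2$ vanishes on
$\{1\}\times\Omega$.

Let $v_i(s,\cdot)=-\log P_s{\bf 1}_{A_i}$. For $s>0$ and
$z\in\Omega$,
  $$v_i(s,x)-\frac{|x-z|^2}{2s}
  =-\log\int_{A_i-z}e^{\<x-z,y\>/s}\,\frac{e^{-|y|^2/(2s)}}{(2\pi s)^{d/2}}\,\d y.$$
Since $0\in\inter(A_i-z)$, this function of $x$ has a negative
definite Hessian and tends to $-\infty$ as $|x|\ra\infty$. So $J_i$
is finite on $(0,\infty)\times\Omega$, and Lemma \ref{lem-pde}
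applies there with $a=0$ and $p=1$.

Fix $z\in\Omega$ and let $H_i=\nabla^2J_i(1,z)$. From
$w(1,\cdot)=0$ on $\Omega$ we get $H_0=H_1+H_2$. By Corollary
\ref{cor-tilt}, $w(s,z)\leq0$ for all $s>0$, so $\partial_sw(1,z)=0$.
In view of \eqref{pde}, this says that
  $$\phi_1(H_1+H_2)=\phi_1(H_1)+\phi_1(H_2).$$
Lemma \ref{lem-trace} gives $H_1H_2=0$. Hence $E=\ker H_2$ satisfies
$E^\perp\subset\ker H_1$. By the first formula in \eqref{pde},
$\ker H_i$ is the kernel of $\nabla^2v_i(1,\cdot)$ at some point.
Lemma \ref{lem-cyl} now shows that $A+E^\perp=A$ and $B+E=B$. \fin

\section{Proofs of Theorem \ref{thm-2} and Corollary \ref{cor-1}}

We begin with the role of the origin.

\begin{lemma}\label{lem-origin}
Let $A$ be convex and $q>0$.
\begin{itemize}
\item[\rm(i)] If $0\in\inter A$, then $M(A)>0$ and $N_q(A)<\infty$.
Moreover $N_q(A)^{-1/q}\ra M(A)$ as $q\ra\infty$.
\item[\rm(ii)] If $0\notin\inter A$, then $M(A)=0$ and
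$N_q(A)=\infty$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} (i) Suppose that $A$ contains the centered ball
of radius $2r$. Integrating over the part of this ball where
$\<\theta,x\>\geq r|\theta|$, we get $L_A(\theta)\geq ce^{r|\theta|}$
with $c>0$. This proves the first two assertions. The last one
follows from \eqref{def-N}, because the $L^q(\R^d)$ norm of the
bounded, continuous and integrable function $1/L_A$ tends to its
supremum.

(ii) By monotonicity and rotation invariance, we may assume that
$A=\{x_1\leq0\}$. Then $L_A(\theta)$ is the product of
$e^{(|\theta|^2-\theta_1^2)/2}$ and
$\int_{-\infty}^0e^{\theta_1r}\,\d\gamma_1(r)$. The second factor
tends to $0$ as $\theta_1\ra\infty$, which gives both assertions.
\fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm-2}.} The first assertion is
contained in Lemma \ref{lem-origin}. Let $X$ and $Z$ be independent
with the law $N(0,I/(2q))$. We apply \eqref{main} to the sets $A+Z$
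and $B+Z$, conditionally on $Z$, and take expectations:
  $$\E\big[\gamma_d((A\cap B)+Z+X)^{-q}\big]\leq
  \E\big[\gamma_d(A+Z+X)^{-q}\,\gamma_d(B+Z-X)^{-q}\big].$$
The vectors $Z+X$ and $Z-X$ are independent, and each has the law of
$q^{-1/2}G$. This proves \eqref{product}. Both sides are finite, so
equality holds if and only if it holds in \eqref{main} for almost all
the pairs $A+z$, $B+z$. By Theorem \ref{thm-1}, this happens exactly
for orthogonal cylinders.

Finally, given $G_0$, the time $\tau_A$ is geometric with parameter
$\gamma_d(A+G_0)$. Hence $\E\,\tau_A=N_1(A)$. \fin

\medskip

\noindent{\bf Proof of Corollary \ref{cor-1}.} Let
$U=-\log{\bf 1}_A$ and $V=-\log{\bf 1}_B$. From
$L_{A-z}(\theta)=e^{|\theta|^2/2}P_1{\bf 1}_A(z+\theta)$ we see that
$S_1U(z)=-\log M(A-z)$, and similarly for $B$ and $A\cap B$. Also
$M(A-B)>0$, since $0\in\inter(A-B)$. We claim that
  $$S_1(U+V)\leq S_1U+S_1V+\log M(A-B)\quad\mbox{on }\R^d.$$
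At a point $z\in\inter(A\cap B)$, this is \eqref{ag} for $A-z$ and
$B-z$, whose difference set is again $A-B$. At any other point the
right hand side is $+\infty$ by Lemma \ref{lem-origin}(ii).

Using the claim in place of Corollary \ref{cor-tilt} in the first
step of \eqref{chain}, we gain the factor $M(A-B)^q$ in \eqref{main}.
This factor is unchanged by a common translation of $A$ and $B$, so
it is carried through the proof of Theorem \ref{thm-2}. The last
assertion follows from $M(A-B)\leq\gamma_d(A-B)$. \fin

\begin{remark}
Let $A$ and $B$ be convex sets of positive measure with Gaussian
barycenters at the origin. Then $0$ is an interior point of both, and
the convex functions $L_A$ and $L_B$ are minimal at $\theta=0$.
Letting $q\ra\infty$ in \eqref{product}, we get
  $$\gamma_d(A\cap B)\geq M(A\cap B)\geq M(A)M(B)=\gamma_d(A)\gamma_d(B).$$
This is the inequality of \cite{NT}, which contains that of
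\cite{Royen}. In the same way Corollary \ref{cor-1} gives back
\eqref{ag}, on which it depends. We do not know whether the factor
$M(A-B)^q$ in the improved form of \eqref{product} can be replaced by
$1/N_q(A-B)$ or by $1/N_q(A+B)$.
\end{remark}

\section{A special case of \eqref{main}}

For $q=1$, Theorem \ref{thm-1} has a meaning in complex analysis.
Given a convex set $A$ with interior points, consider the tube
$\Omega_A=\inter A+i\R^d\subset\mathbb C^d$ and the kernel
  $$K_A(z,w)=\frac1{(4\pi)^d}\int_{\R^d}
  \frac{e^{\theta\cdot(z+\bar w)/2}}{L_A(\theta)}\,\d\theta,
  \qquad z,w\in\Omega_A,$$
where $\theta\cdot z=\sum_j\theta_jz_j$. The integral converges
absolutely by the argument of Lemma \ref{lem-origin}(i), since the
real part of $(z+\bar w)/2$ is an interior point of $A$. By the
Paley--Wiener representation (cf.\ \cite{Nazarov,Berndtsson}), $K_A$
is the Bergman kernel of $\Omega_A$ for the measure
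$\d\gamma_d(x)\,\d y$, where $z=x+iy$. If $0\in\inter A$, then
$\E\,\tau_A=K_A(0,0)/K_{\R^d}(0,0)$. So the inequality for waiting
times compares these kernels at one point of the diagonal. Theorem
\ref{thm-1} compares them in the order of positive definite kernels.

\begin{corollary}\label{cor-bergman}
Let $A$ and $B$ be convex sets with a common interior point. Then the
kernel
  $$K_A(z,w)K_B(z,w)-K_{A\cap B}(z,w)K_{\R^d}(z,w)$$
is positive semidefinite on $\Omega_{A\cap B}$.
\end{corollary}

\noindent{\bf Proof.} By Fubini's theorem, this kernel equals
$(4\pi)^{-2d}\int e^{\theta\cdot(z+\bar w)/2}\rho(\theta)\,\d\theta$,
where
  $$\rho=\frac1{L_A}*\frac1{L_B}-\frac1{L_{A\cap B}}*\frac1{L_{\R^d}}.$$
Let $X$ have the law $N(0,I/2)$. For $y\in\R^d$,
  \begin{align*}
  \Big(\frac1{L_A}*\frac1{L_B}\Big)(2y)
  &=\int_{\R^d}\frac{\d x}{L_A(y-x)L_B(y+x)}\\
  &=\pi^{d/2}e^{-|y|^2}\,
  \E\bigg[\frac1{\gamma_d(A-y+X)\,\gamma_d(B-y-X)}\bigg].
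  \end{align*}
The same formula holds for the pair $A\cap B$, $\R^d$. Hence
\eqref{main}, applied to $A-y$ and $B-y$ with $q=1$, says that
$\rho(2y)\geq0$. The kernel is thus an integral of the positive
semidefinite kernels $e^{\theta\cdot z/2}\,\overline{e^{\theta\cdot w/2}}$
against a nonnegative density. \fin

\end{document}
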